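\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\hfill$\Box$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\title{A Short Proof of Constant-Factor Approximation for Fixing Numerical Attributes Under Local Denials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An inconsistent database can often be fixed by changing integer values of non-key attributes, at a cost equal to the sum of the squared changes. Bertossi, Bravo, Franconi and Lopatenko showed that, for a fixed set of \emph{local} denial constraints, a fix within a constant factor of the minimum cost can be found in polynomial time. Their proof goes through local fixes of tuples and weighted set cover. We give a direct proof, which solves one linear program with a variable per cell and takes square roots. If no fixable attribute is tested for equality with a constant, the factor is $r$, the largest number of fixable variables compared in a denial. With at most $h$ such constants per attribute, it is $r(h+1)^2$. We also give short proofs of the other results singled out in their abstract: undecidability under aggregation constraints with polynomial arguments; {\em MAXSNP}-hardness; and, for fixed one atom denials, hardness and constant-factor approximation of the largest answer to a fixed {\em sum} query over a non-negative attribute.
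\end{abstract}

\section{Introduction}

Integrity constraints (ICs) describe the states that a database is meant to have. Stored data may nevertheless violate them, and one then looks at the consistent instances that are closest to the stored one \cite{ABC99}. When the faulty data are measurements or counts, it is natural to keep every tuple and to adjust some of its numbers.

\begin{example}\label{ex:box}
A warehouse has relations $\mathit{Shelf}(\mathit{Id},\mathit{Rating})$ and $\mathit{Box}(\mathit{Id},\mathit{Place},\mathit{Weight})$. A box heavier than $20$ needs a shelf of rating at least $5$:
\[ \forall b,s,w,u\ \neg(\mathit{Box}(b,s,w),\ \mathit{Shelf}(s,u),\ w>20,\ u<5). \]
The instance $\{\mathit{Shelf}(s_1,2),\mathit{Box}(b_1,s_1,22),\mathit{Box}(b_2,s_1,23)\}$ violates this IC twice. Raising the rating to $5$ costs $3^2=9$. Lowering both weights to $20$ costs $2^2+3^2=13$. \bx
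\end{example}

Bertossi, Bravo, Franconi and Lopatenko \cite{BBFL05,BBFL08} introduced this least squares model. The problem on which they concentrate is that of finding a cheap fix. Their principal result on it, which we take as their main theorem, is Theorem~6 of \cite{BBFL05}: for a fixed set of local denials, the problem has a polynomial time approximation within a constant factor. (All numbered references to \cite{BBFL05} are to its arXiv version.)

Their proof enumerates the \emph{local fixes} of each tuple and makes them the sets of a weighted set cover instance. A cover may select several versions of one tuple. So they show that local fixes exist, that they can be merged at no extra cost, that they create no violations, and that covers and fixes correspond in both directions. This takes three lemmas and several propositions. They then apply an approximation algorithm for set cover with bounded frequency.

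We prove the theorem without these objects. Suppose that a violation can be removed only by changing some cell $i$ by at least $g_i$. Then the changes $\delta_i$ made by any fix satisfy
\[ \sum_i \delta_i^2/g_i^2\ \geq\ 1 . \]
This inequality is linear in the squares $\delta_i^2$, and so is the cost. Conversely, if it holds and has at most $r$ terms, then some term is at least $1/r$. Hence stretching all the changes by $\sqrt r$ suffices. These two observations are the whole argument. Each cell receives a single value, so there is nothing to merge, and no approximation theorem is invoked.

Scaling a fractional solution by the number of terms is Hochbaum's idea \cite{H82}. The closest general result is the greedy covering algorithm of Koufogiannakis and Young \cite{KY13}. It can also be applied once the problem is stated in terms of cells, as we show in Appendix~\ref{sec:greedy}. That route needs an iteration and a potential function, which the linear program avoids. Our contribution is the formulation by cells, its treatment of equality tests, and the resulting short proof. We claim no new general technique for covering problems.

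For completeness, we also reprove the other results singled out in the abstract of \cite{BBFL05}. We do not treat its remaining results, such as those on fix checking and on the $\Pi^P_2$ and $\Delta^P_2$ bounds. No lemma of \cite{BBFL05} is used. Throughout, the schema, the ICs and the query are fixed, and numbers are written in binary.

Sections~\ref{sec:prel} and~\ref{sec:ls} recall the model. Section~\ref{sec:compl} contains the lower bounds for finding fixes, and Section~\ref{sec:approx} the main theorem. Section~\ref{sec:1ad} deals with aggregate queries, and Section~\ref{sec:concl} with extensions and related work. The proofs are in Appendix~\ref{sec:proofs}, beginning with that of the main theorem, which depends on none of the others.

\section{Preliminaries}\label{sec:prel}

We use the definitions of \cite{BBFL05}. An instance $D$ is a finite set of tuples over a relational schema. Each relation has a primary key, which $D$ satisfies. A set $\F$ of integer-valued, non-key attributes is declared \emph{fixable}. The other attributes are \emph{rigid}.

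A \emph{linear denial} is a sentence $\forall\bar x\,\neg(A_1,\ldots,A_\ell)$, where commas denote conjunction. Each $A_j$ in its \emph{body} is a database atom or a built-in atom. The built-in atoms are equalities $x=y$ and \emph{comparisons} $x\,\theta\,c$, with $c$ a constant and $\theta\in\{=,\neq,<,>,\leq,\geq\}$. \emph{Extended} linear denials may also contain $x\neq y$. Every variable occurs in a database atom. When analyzing a denial, we make its joins and constants explicit as built-in atoms, so that each variable occupies exactly one position of one database atom.

A \emph{multi-attribute aggregation constraint} compares sums, taken over the tuples of a relation, of arithmetical combinations of attributes. An example is $\mathit{sum}(A_1\times A_2)=\mathit{sum}(A_1+A_3)$.

An \emph{aggregate conjunctive query} $q(\mathit{agg}(z))\leftarrow B$ applies $\mathit{agg}$ to the values of $z$, one for each assignment that satisfies the conjunction $B$ of database and built-in atoms. Grouping variables are handled by substituting the constants of the group.

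\section{Least Squares Fixes}\label{sec:ls}

A \emph{cell} of $D$ is a pair formed by a tuple and one of its fixable attributes. Keys never change, so tuples and cells keep their identity when values are updated.

\begin{definition}\em
Let $D'$ be obtained from $D$ by adding an integer $\delta_i$ to each cell $i$. Its \emph{square distance} to $D$ is $\Delta(D,D')=\sum_i\delta_i^2$. It is a \emph{fix} of $D$ wrt a set $\IC$ of constraints if $D'\models\IC$. An \emph{LS-fix} is a fix of minimum square distance. \bx
\end{definition}

Distances are non-negative integers, and only finitely many vectors $\delta$ lie within a given distance. So an instance with a fix has a finite, non-empty set of LS-fixes.

\section{Decidability and Complexity}\label{sec:compl}

\begin{definition}\em
$\mathit{NE}(\IC)$ asks whether $D$ has an LS-fix. $\mathit{DFP}(\IC)$ asks, given $D$ and $k$, whether there is one at square distance at most $k$. $\mathit{DFOP}(\IC)$ is the problem of minimizing this distance.

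Consistent query answering ({\em CQA}) asks whether a query holds in all the LS-fixes (\emph{skeptical} semantics), or in more than half of them (\emph{majority} semantics). \bx
\end{definition}

\begin{theorem}\label{th:undec}\em
There is a single multi-attribute, single-relation aggregation constraint, built with $+$ and $\times$, for which $\mathit{NE}$ is undecidable, even on instances with one tuple. So is {\em CQA}, for a fixed query, under each of the skeptical and majority semantics. \bx
\end{theorem}

This implies Theorem~1 of \cite{BBFL05}, in which the ICs are part of the input. Both proofs rest on the unsolvability of Hilbert's tenth problem. Ours writes the whole polynomial inside the constraint, instead of spreading its monomials over tuples tied together by denials.

\begin{theorem}\label{th:vc}\em
(a) $\mathit{DFP}(\IC)$ is in {\em NP} for every fixed set $\IC$ of linear denials.
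(b) For each $r\geq2$, minimum vertex cover in $r$-uniform hypergraphs reduces, with the same optimum and with no loss in approximation, to $\mathit{DFOP}$ for the single denial
\[ \mathit{ic}_r:\ \forall\bar x\bar z\ \neg(E(x_1,\ldots,x_r),\ V(x_1,z_1),\ldots,V(x_r,z_r),\ z_1<1,\ldots,z_r<1). \]
In particular, for $\mathit{ic}_2$, $\mathit{DFP}$ is {\em NP}-complete and $\mathit{DFOP}$ is {\em MAXSNP}-hard. \bx
\end{theorem}

The reduction is that of \cite{BBFL05}, written for hypergraphs.

\section{Approximation for the Database Fix Problem}\label{sec:approx}

\subsection{Local denials}

Over the integers, $x\leq c$ and $x\geq c$ can be written as $x<c+1$ and $x>c-1$. We assume that this has been done. A comparison $x\neq c$ counts as a use of both $<$ and $>$.

\begin{definition}[\cite{BBFL05}]\label{def:local}\em
A set $\IC$ of linear denials is \emph{local} if: (a) joins and equalities between variables involve only rigid attributes; (b) every denial has a built-in atom on a fixable attribute; and (c) no attribute is compared with constants by both $<$ and $>$ in $\IC$. \bx
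\end{definition}

The denial in Example~\ref{ex:box} is local, and so is $\mathit{ic}_r$. By (a) and (c), the built-in atoms on a fixable attribute have the forms $x<c$ and $x=c$, or else the forms $x>c$ and $x=c$. The \emph{direction} of the attribute is \emph{down} if it is compared by $>$, and \emph{up} otherwise. The constants $c$ of its comparisons $x=c$ are its \emph{holes}.

We use three parameters of $\IC$:
\begin{itemize}
\item $m$ is the largest number of database atoms in a denial;
\item $r$ is the largest number of fixable variables compared in a denial, so that $r\leq m|\F|$;
\item $h$ is the largest number of holes of a fixable attribute.
\end{itemize}

The treatment of holes in \cite{BBFL05} varies. The proof of its Proposition~A.1 rewrites $x=c$ as two inequalities, under which locality forces $h=0$. The remark after the proof of its Theorem~5, however, calls a denial with such comparisons local. We allow holes, and thereby cover both readings.

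\subsection{Database fix problem as a linear program}

\begin{definition}\em
A \emph{violation} $v$ in $D$ is a denial of $\IC$, together with an assignment of tuples of $D$ to its database atoms that makes its body true. $C_v$ is the set of cells tested by the comparisons of $v$.

The \emph{gap} $g_{v,i}$ of a cell $i\in C_v$ is the least absolute change to $i$ that falsifies one of the comparisons of $v$. That is, if $i$ has value $a$, each comparison of $v$ on $i$ contributes $c-a$ if it is $x<c$, $a-c$ if it is $x>c$, and $1$ if it is $x=c$; the gap is the smallest contribution. \bx
\end{definition}

Gaps are positive integers, and $1\leq|C_v|\leq r$ by condition (b). We associate with $D$ the following linear program, which has one variable $x_i\geq0$ for each cell:
\begin{equation}\label{lp}
\text{minimize }\ \sum_i x_i\qquad\text{subject to}\qquad \sum_{i\in C_v}\frac{x_i}{g_{v,i}^2}\geq1\quad\text{for every violation } v .
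\end{equation}

\subsection{Approximation via rounding}

\begin{definition}\label{def:round}\em
Let $x$ be an optimal solution of (\ref{lp}). The instance $\hat D$ is obtained from $D$ by moving each cell $i$ by
\[ s_i=\lfloor\sqrt{r\,x_i}\rfloor \]
units in the direction of its attribute. If $s_i>0$, the cell continues in that direction, one unit at a time, for as long as its value is a hole of the attribute. \bx
\end{definition}

\begin{example}(example \ref{ex:box} continued)
Here $r=2$ and $h=0$. Let $x_0$ be the variable for the rating, and $x_1,x_2$ those for the weights. The inequalities are $x_0/9+x_1/4\geq1$ and $x_0/9+x_2/9\geq1$, with optimal solution $(9,0,0)$. The rating goes up by $\lfloor\sqrt{18}\rfloor=4$. This gives a fix at distance $16\leq2\cdot9$. \bx
\end{example}

\begin{theorem}[Main theorem]\label{th:main}\em
Let $\IC$ be a fixed local set of linear denials. For every instance $D$, the instance $\hat D$ can be computed in polynomial time, is a fix of $D$, and satisfies
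\[ \Delta(D,\hat D)\ \leq\ r(h+1)^2\,\Delta(D,D') \]
for every fix $D'$ of $D$, in particular for every LS-fix. \bx
\end{theorem}

This contains Theorem~6 of \cite{BBFL05}, which asserts a constant factor. The constant proposed there, by an argument that considers only order comparisons, is $m\cdot|\F|\cdot|\IC|$. In that case $h=0$, and our factor is $r\leq m|\F|$.

Under the Unique Games Conjecture, it is {\em NP}-hard to approximate vertex cover in $r$-uniform hypergraphs within $r-\varepsilon$, for all $r\geq2$ and $\varepsilon>0$ \cite{KR08}. By Theorem~\ref{th:vc}(b), the same then holds for $\mathit{ic}_r$, for which our factor is exactly $r$.

\section{One Atom Denials and Aggregate Queries}\label{sec:1ad}

A \emph{one atom denial} (1AD) is an extended linear denial with a single database atom. It need not be local. A \emph{candidate} for a tuple $t$ is an LS-fix of $\{t\}$. Each 1AD constrains the tuples separately, and the distance is a sum over tuples. So the LS-fixes of $D$ are exactly the instances obtained by choosing one candidate for each tuple.

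\begin{proposition}\label{pr:cand}\em
For a fixed set of 1ADs there is a constant $\lambda$ such that every tuple has at most $\lambda$ candidates. They can be listed in polynomial time. \bx
\end{proposition}

Under the \emph{range semantics}, the \emph{min-max answer} to a numerical query is the largest value that it takes on an LS-fix. The associated decision problem asks whether this value is at most a given $k$.

\begin{theorem}\label{th:range}\em
There is a 1AD such that, for each of {\em sum}, {\em count distinct} and {\em average}, and for a fixed acyclic conjunctive query with that function, it is {\em NP}-hard to decide whether the min-max answer exceeds $k$. \bx
\end{theorem}

This is Theorem~8 of \cite{BBFL05}. One reduction from {\em Max Cut} replaces the three reductions given there.

\begin{theorem}\label{th:sum}\em
Fix a set of 1ADs and a query $Q\!:q(\mathit{sum}(z))\leftarrow B$ with $p$ database atoms, where $z$ ranges over an attribute that is non-negative in the LS-fixes. In polynomial time one can either report that $D$ has no fix, or find an LS-fix on which $Q$ is at least $\lambda^{-p}$ times the min-max answer. \bx
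\end{theorem}

This is Theorem~9 of \cite{BBFL05}. The random choice in the proof, and its derandomization, come from there. We remove the intermediate reduction to equations over $\mathit{GF}[2]$.

\section{Conclusions}\label{sec:concl}

For local denials, the squared changes of the cells are the natural variables. In them both the cost and a necessary condition for consistency are linear, and the constant factor follows by scaling. Theorem~\ref{th:main} also holds when the attributes carry positive rational weights: one puts the weights in the objective of (\ref{lp}) and in the two cost estimates of the proof.

Algorithms for local denials based on set cover were developed further by Lopatenko and Bravo \cite{LB07}. For $r=2$, the covering problem that (\ref{lp}) relaxes is essentially \emph{Directed Power Vertex Cover}, for which Angel, Bampis, Chau and Kononov gave a $2$-approximation \cite{ABCK15}. The algorithm of \cite{KY13} handles arbitrary upward closed constraints on a bounded number of variables, and extends that of Bar-Yehuda and Even \cite{BE81}. Numerical repairs under other kinds of constraints are studied in \cite{FFP05,KKLNW24}.

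\appendix
\section{Appendix}
\subsection{Proofs}\label{sec:proofs}

\pf{Theorem \ref{th:main}}
\emph{Time.} If $D$ has $n$ tuples, (\ref{lp}) has at most $|\F|n$ variables and $|\IC|n^m$ inequalities, with coefficients of polynomial length. It is feasible because no $C_v$ is empty, and its objective is non-negative. An optimal solution of a feasible, bounded, rational linear program can be computed in polynomial time \cite{K79}. Hence so can $\hat D$.

\emph{Consistency.} A comparison that is false in $D$ is false in $\hat D$, because a cell that moves goes in the direction of its attribute and does not stop on a hole. Rigid values are unchanged. So a violation in $\hat D$ would be, on the same tuples, a violation $v$ in $D$. The inequality for $v$ has at most $r$ terms, so $rx_i\geq g_{v,i}^2$ for some $i\in C_v$. As the gap is an integer, $s_i\geq g_{v,i}$. Then the comparison that defines this gap is false in $\hat D$, a contradiction.

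\emph{Cost.} Let $D'$ be a fix, with changes $\delta_i$. It falsifies a comparison on some cell of each violation $v$, so $|\delta_i|\geq g_{v,i}$ for some $i\in C_v$. Hence $(\delta_i^2)_i$ is feasible for (\ref{lp}), and $\sum_i x_i\leq\Delta(D,D')$. In $\hat D$, cell $i$ stays in place if $s_i=0$, and otherwise moves by at most $s_i+h\leq(h+1)s_i$. Therefore
\[ \Delta(D,\hat D)\ \leq\ (h+1)^2\sum_i s_i^2\ \leq\ r(h+1)^2\sum_i x_i\ \leq\ r(h+1)^2\,\Delta(D,D'). \]
\bx

\pf{Theorem \ref{th:undec}}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{M93}, there is a polynomial $P(K,X_1,\ldots,X_n)$ with integer coefficients such that the set of $a\in\mathbb N$ for which $P(a,\bar X)$ has a zero in $\mathbb Z^n$ is not recursive.

Take a relation $R(K,U,X_1,\ldots,X_n)$ with key $K$, in which only the $X_j$ are fixable. Write $P=P_1-P_2$, where $P_1,P_2$ are non-zero and have positive coefficients, and spell each coefficient as $U+\cdots+U$. The constraint is $\mathit{sum}(P_1)=\mathit{sum}(P_2)$. The fixes of $\{R(a,1,0,\ldots,0)\}$ are given exactly by the integer zeros of $P(a,\bar X)$. Thus $\mathit{NE}$ is undecidable.

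The query $\exists u\bar x\,R(-1,u,\bar x)$ is false in every fix, so it holds skeptically iff there is no LS-fix. The query $\exists yu\bar x\,R(y,u,\bar x)$ is true in every fix, so it holds by majority iff there is one. \bx

\pf{Theorem \ref{th:vc}}
(a) Guess changes of absolute value at most $\sqrt k$, and check the distance and the denials.

(b) Store the hyperedges in $E$, all of whose attributes form its key. Store a tuple $V(u,0)$ for each vertex $u$, with only the second attribute fixable. Setting this attribute to $1$ on a vertex cover $C$ gives a fix at distance $|C|$. Conversely, in a fix $D'$ the vertices with a positive value form a cover of size at most $\Delta(D,D')$. For $r=2$, vertex cover is {\em NP}-complete \cite{GJS76}, and {\em MAXSNP}-hard on graphs of bounded degree \cite{PY91}. \bx

\pf{Proposition \ref{pr:cand}}
Let $f=|\F|$. The \emph{anchors} of $t$ are the numerical constants of the ICs, the numerical rigid values of $t$, and the means of $t$ over the non-empty sets of its fixable positions. Their number is bounded by a constant. We claim that each fixable value $u$ of a candidate $t'$ is within $f$ of an anchor. A search through a constant number of tuples then finds all the candidates, or shows that there is none.

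Suppose that $u$ is farther than $f$ from every anchor. Let $J$ be the set of fixable positions where $t'$ has value $u$, and let $\mu$ be the mean of $t$ over $J$. Among the $f$ integers next to $u$ on the side of $\mu$, some $u'$ is not a fixable value of $t'$. Replace $u$ by $u'$ on $J$. No anchor lies in the closed interval between $u$ and $u'$, so every built-in atom keeps its truth value. The distance to $t$ changes by $|J|\big((u'-\mu)^2-(u-\mu)^2\big)<0$. This contradicts the minimality of $t'$. \bx

\pf{Theorem \ref{th:range}}
We reduce from {\em Max Cut} in unweighted graphs, which is {\em NP}-hard \cite{GJS76}. Take a graph with $N\geq1$ edges. Store $V(u,0)$ for each vertex $u$, with the first attribute as key and the second one fixable, under the denial $\forall u,a\,\neg(V(u,a),a=0)$. The LS-fixes are the assignments of $\pm1$ to the vertices, that is, the cuts.

Let $E$ be a relation all of whose attributes form its key. For each edge $e$, order its ends as $u,w$. For all $a,b\in\{-1,1\}$ store $E(e,u,a,w,b,z)$, where $z=N$ if $a\neq b$, and $z=0$ otherwise. The body
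\[ E(e,u,a,w,b,z),\ V(u,a),\ V(w,b) \]
is acyclic, since its first atom contains all the variables. In an LS-fix it has exactly one satisfying assignment per edge. If the cut has size $\kappa$, then $\mathit{sum}(z)=N\kappa$ and $\mathit{avg}(z)=\kappa$. After adding $z>0$ to the body, the number of distinct values of $e$ is also $\kappa$. \bx

\pf{Theorem \ref{th:sum}}
List the candidates by Proposition~\ref{pr:cand}. If some tuple has none, there is no fix. Otherwise, call a \emph{match} an assignment $\beta$ of candidates to the $p$ database atoms that satisfies $B$ and does not use two different candidates for one tuple. There are polynomially many matches. Each is contained in an LS-fix, so its value $z(\beta)$ is non-negative. The value of $Q$ on an LS-fix is the sum of $z(\beta)$ over the matches that it contains. Thus $W=\sum_\beta z(\beta)$ is at least the min-max answer.

Choose the candidates uniformly and independently. Each match is present with probability at least $\lambda^{-p}$, so the expected value of $Q$ is at least $\lambda^{-p}W$. Now go through the tuples, choosing for each a candidate that maximizes the expectation conditioned on the choices made so far. This expectation never decreases. It is computable in polynomial time, since the conditional probability of a match is $0$ or a product of at most $p$ known fractions. At the end it is the value of $Q$ on the LS-fix chosen. \bx

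\subsection{Theorem \ref{th:main} without a Linear Programming Solver}\label{sec:greedy}

The solver is only a convenience. Let $D'$ be any fix, with changes $\delta_i$. The proof of Theorem~\ref{th:main} uses just two properties of the numbers $y_i=rx_i$: every violation $v$ has a cell $i\in C_v$ with $y_i\geq g_{v,i}^2$, and $\sum_i y_i\leq r\Delta(D,D')$. The greedy rule of \cite{KY13,BE81} also produces such numbers.

Start from $y=0$. For each violation $v$ in turn, add
\[ \varepsilon_v=\max\Big\{0,\ \min_{i\in C_v}\,(g_{v,i}^2-y_i)\Big\} \]
to every $y_i$ with $i\in C_v$. This ensures the first property. For the second, consider $\Phi=\sum_i\max\{0,\delta_i^2-y_i\}$, which starts at $\Delta(D,D')$ and is never negative. Some $i\in C_v$ has $\delta_i^2\geq g_{v,i}^2$, so the step for $v$ lowers $\Phi$ by at least $\varepsilon_v$. Hence $\sum_i y_i\leq r\sum_v\varepsilon_v\leq r\Delta(D,D')$. Each $y_i$ is an integer no larger than the sum of the squared gaps, so the pass takes polynomial time. Definition~\ref{def:round} then applies with $s_i=\lfloor\sqrt{y_i}\rfloor$.

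\end{document}
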